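# Representing Symmetric Merging Operators in Possibilistic and Propositional Logic by Lexicographic Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

The postulates for belief merging are known to correspond to conditions on preorders, but this correspondence does not tell us which operators satisfy them. Qi, Du, Liu and Bell extended the nine postulates to possibilistic logic, proposed a lexicographic operator, and left a representation theorem open. In this paper, we determine all operators that satisfy the nine postulates, under two conventions on the fairness postulate, and that are *symmetric*, that is, invariant under renaming and negating symbols. Bases are assumed consistent, over a finite language with at least two symbols. Every such operator minimizes a sum of lexicographically ordered costs. The cost that a base gives to an interpretation is the smaller of two prices, one for the weight that is violated and one for the Hamming distance to a model. In the propositional case, this classifies the symmetric IC merging operators. Without assuming symmetry, we then show that the propositional IC majority operators are exactly those that minimize a sum of real pseudo-distances. Finally, we construct an IC merging operator that is not distance-based, so neither symmetry nor majority can simply be omitted.

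## 1 Introduction

Belief merging asks for a consistent view of several knowledge bases that contradict one another. In propositional logic, merging operators are usually evaluated by the postulates (IC0)-(IC8) of Konieczny and Pino Pérez [11]. Operators that satisfy them are called *IC merging operators*. The standard examples measure the distance from an interpretation to each base, and aggregate these distances by a sum or a lexicographic ordering [11, 5].

Possibilistic logic [4] adds a degree of certainty to each formula. Qi, Du, Liu and Bell [17] considered operators that take such weighted bases as input and return a classical base. They generalized the IC postulates to nine postulates (P1)-(P9), and defined an operator $\Delta^{Lex}$ that compares vectors of possibility degrees lexicographically. A representation theorem for their postulates was left as future work.

Part of this problem is already present in the propositional case. The representation theorem of [11] translates each postulate into a condition on a family of preorders, but it does not describe the families that meet all the conditions. Mata Díaz and Pino Pérez [13] observe that the only operators known to satisfy the fairness postulate (IC4) are defined by distances. This raises the question of whether distances, sums and lexicographic orderings are merely convenient constructions or are forced by the postulates.

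We show that they are forced for every operator that ignores the names and polarities of the propositional symbols. We call such an operator *symmetric*. For consistent bases over a finite language with at least two symbols, we prove the following.

- A symmetric operator satisfies (P1)-(P9), with (P9) read as in Section 3.2, if and only if it minimizes a sum of lexicographically ordered costs of an explicit form. The form has two parameters: a price for each weight and a price for each Hamming distance (Theorem 1). Additivity already follows from symmetry and (P1)-(P8), with no continuity or independence assumption (Theorem 2).
- The symmetric IC merging operators are exactly the lexicographic sums of rescaled Hamming distances (Theorem 3).
- Symmetric or not, an IC merging operator satisfies the majority postulate if and only if it minimizes a sum of real pseudo-distances (Theorem 4).
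- With neither assumption, there is an IC merging operator that is not distance-based (Theorem 5).

Section 2 fixes the notation. Section 3 defines the operators and states the main theorem, which is proved in Section 4. Section 5 treats propositional merging. Related work is discussed in Section 6, and Section 7 concludes.

## 2 Preliminaries on Possibilistic Logic

We fix a set $PS$ of $n\ge 2$ propositional symbols. The set of interpretations is $\Omega=\{0,1\}^n$, and $d_H$ denotes the Hamming distance on it. Each interpretation has exactly one *antipode*, at distance $n$. We also use an interpretation as the name of a formula whose only model it is.

Weights are taken from a fixed scale $\Lambda\subseteq(0,1]$ with $1\in\Lambda$, which may be finite or infinite. A *possibilistic knowledge base* $B$ is a finite set of pairs $(\phi,a)$, where $\phi$ is a formula and $a\in\Lambda$. Dropping the weights gives the classical base $B^*$. We write $[B]=Mod(B^*)$. Throughout the paper, bases are consistent, so $[B]\ne\emptyset$.

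Instead of the possibility distribution $\pi_B$, we use its complement
$$\kappa_B(x)=1-\pi_B(x)=\max\{a\mid(\phi,a)\in B,\ x\not\models\phi\},$$
where $\max\emptyset=0$. We call $\kappa_B(x)$ the *value* of $B$ at $x$. Two bases are equivalent if they have the same values. Every function from $\Omega$ to $\Lambda\cup\{0\}$ that takes the value $0$ is $\kappa_B$ for some base $B$.

A *profile* $\mathcal E$ is a finite nonempty multi-set of bases. Multi-set union is denoted by $\sqcup$, and $\bigwedge\mathcal E$ is the conjunction of all formulas in $\mathcal E$. We write $\mathcal E_1\equiv_s\mathcal E_2$ if the bases of the two profiles can be matched in equivalent pairs. A *merging operator* maps a profile $\mathcal E$ and an integrity constraint $\mu$ to a classical base $\Delta_\mu(\mathcal E)$. Propositional merging is the case $\Lambda=\{1\}$.

By an *ordered group* we mean a totally ordered abelian group. By Hahn's embedding theorem [7], every ordered group is isomorphic to a subgroup of a lexicographic product of copies of $\mathbb R$, with one copy for each Archimedean class. Elements of different classes are linearly independent. Hence a group with $r$ generators embeds in $\mathbb R^r$ with the lexicographic ordering. Minimizing a sum in an ordered group is therefore a form of lexicographic aggregation.

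## 3 Merging Operators by Lexicographic Aggregation of Costs

### 3.1 Definition

**Definition 1** *Let $G$ be an ordered group. A* cost function *assigns to each base $B$ and interpretation $x$ an element $f(B,x)\in G$, which is zero if $x\in[B]$ and positive otherwise. Equivalent bases receive the same costs. The operator $\Delta^f$ selects the models of $\mu$ that minimize the total cost*
$$f(\mathcal E,x)=\sum_{B\in\mathcal E}f(B,x).$$

In general, $f(B,x)$ may depend on all the values of $B$. The next definition gives a much smaller family.

**Definition 2** *Let $g:\Lambda\to G_{>0}$ and $D:\{1,\dots,n\}\to G_{>0}\cup\{\infty\}$. Put $g(0)=D(0)=0$ and $M=\max_{1\le k<n}D(k)$. The pair $(g,D)$ is* admissible *if $c\mapsto\min\{g(c),M\}$ is nondecreasing. The operator $\Delta^{g,D}$ is given by the cost function*
$$f_{g,D}(B,y)=\min\Big\{g(\kappa_B(y)),\ \min_{x\in[B]}D(d_H(x,y))\Big\}.$$

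An interpretation either pays for the most certain formula that it violates, or pays for being moved to a model of the base, whichever is cheaper. Every pair with $g$ nondecreasing is admissible. The slightly weaker condition appears because prices above $M$ are charged only at the antipode of a base with a single model. The function $D$ need not be monotone.

**Example 1** The family contains the following operators.

- Let $G$ be generated by the indicator functions of the intervals $(0,c]$, a step function being positive if its leftmost nonzero value is positive. Let $g(c)$ be the indicator of $(0,c]$ and let $D=\infty$. The total cost of $x$ is the function $t\mapsto|\{i\mid\kappa_{B_i}(x)\ge t\}|$. Minimizing it maximizes the decreasingly sorted vector of possibility degrees lexicographically. This is $\Delta^{Lex}$.
- With $G=\mathbb R$, $g(c)=c$ and $D=\infty$, the sum of the possibility degrees is maximized.
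- If $D$ is finite and $g$ is constantly $\max D$, the weights are ignored. The choice $D(k)=k$ gives the Hamming sum operator $\Delta^{d_H,\Sigma}$. In $\mathbb R^n$ with unit vectors $e_i$, the choices $D(k)=e_{n+1-k}$ and $D(k)=e_1+\dots+e_k$ give the Hamming-based GMax and GMin operators [11, 5].
- With $g(c)=c$ and $D(k)=k/2$, both prices matter. For $B=\{(p\wedge q,0.9)\}$, a model of $p\wedge\neg q$ costs $0.5$, and a model of $\neg p\wedge\neg q$ costs $0.9$.

### 3.2 Logical properties

We first recall eight postulates from [17].

**(P1)** $\Delta_\mu(\mathcal E)\vdash\mu$.

**(P2)** $\Delta_\mu(\mathcal E)$ is consistent whenever $\mu$ is.

**(P3)** $\Delta_\mu(\mathcal E)\equiv\bigwedge\mathcal E\wedge\mu$ whenever the right side is consistent.

**(P4)** $\Delta_{\mu_1}(\mathcal E_1)\equiv\Delta_{\mu_2}(\mathcal E_2)$ whenever $\mathcal E_1\equiv_s\mathcal E_2$ and $\mu_1\equiv\mu_2$.

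**(P5)** $\Delta_\mu(\mathcal E_1)\wedge\Delta_\mu(\mathcal E_2)\vdash\Delta_\mu(\mathcal E_1\sqcup\mathcal E_2)$.

**(P6)** The converse entailment in (P5) holds whenever $\Delta_\mu(\mathcal E_1)\wedge\Delta_\mu(\mathcal E_2)$ is consistent.

**(P7)** $\Delta_{\mu_1}(\mathcal E)\wedge\mu_2\vdash\Delta_{\mu_1\wedge\mu_2}(\mathcal E)$.

**(P8)** The converse entailment in (P7) holds whenever $\Delta_{\mu_1}(\mathcal E)\wedge\mu_2$ is consistent.

The ninth postulate expresses fairness. A *conflict* of $B_1$ and $B_2$ w.r.t. $\mu$ is an inclusion-minimal pair $(C_1,C_2)$ with $C_i\subseteq B_i$ such that $C_1^*\cup C_2^*\cup\{\mu\}$ is inconsistent. If both bases entail $\mu$, both parts of a conflict are nonempty. Such bases are *equally prioritized* w.r.t. $\mu$ if, in every conflict, $C_1$ and $C_2$ have the same least weight.

**(P9)** Suppose that $B_1^*\vdash\mu$ and $B_2^*\vdash\mu$, and that $B_1$ and $B_2$ are equally prioritized w.r.t. $\mu$. Then $\Delta_\mu(\{B_1,B_2\})$ is consistent with both of $B_1^*$ and $B_2^*$, or with neither.

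This formulation adopts two conventions.

First, a formula that occurs in both bases is counted separately for each of them. Without this convention, $\Delta^{Lex}$ itself would violate the postulate. The bases $\{(q,0.1),(q\to p,0.9)\}$ and $\{(q,0.1),(q\to\neg p,0.5)\}$ would be equally prioritized w.r.t. $\top$, although $\Delta^{Lex}$ merges them to $p\wedge q$.

Second, the premise in [17] is that both bases entail $(\mu,a)$. We read $a>0$ as a lower bound on certainty. If $a$ is instead the exact degree of entailment, as in Definition 3 of [17], the postulate is slightly weaker. Proposition 1 shows that this can affect only the costs at antipodes.

For $\Lambda=\{1\}$, neither convention matters, and (P1)-(P9) are (IC0)-(IC8), with (P9) being (IC4). The additional postulate (P10) of [17] does not generalize an IC postulate, and we do not assume it.

Let $\Gamma$ be the finite group of transformations of $\Omega$ generated by permuting symbols and by negating symbols. It preserves $d_H$, and it is transitive on the ordered pairs at any given distance. It acts on formulas by substitution, so that $Mod(\gamma\phi)=\gamma Mod(\phi)$. It thereby acts on bases and profiles.

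**(Sym)** $\Delta_{\gamma\mu}(\gamma\mathcal E)\equiv\gamma\Delta_\mu(\mathcal E)$ for all $\gamma\in\Gamma$.

For instance, (Sym) says that it makes no difference whether a door is described by a symbol for "open" or by one for "closed". We can now state the main result.

**Theorem 1** *A merging operator satisfies (P1)-(P9) and (Sym) if and only if it is $\Delta^{g,D}$ for an admissible pair $(g,D)$ over some ordered group.*

When $\Lambda$ is finite, the prices generate a group with at most $n+|\Lambda|$ generators. The costs can then be taken in $\mathbb R^{n+|\Lambda|}$ with the lexicographic ordering.

## 4 Numerical Counterpart of a Merging Operator

We first recover additive costs from (P1)-(P8) and (Sym). We then use (P9) to determine their form.

### 4.1 Additive costs

The starting point is the usual ordinal description [11].

**Lemma 1** *If $\Delta$ satisfies (P1)-(P8), there are total preorders $\le_{\mathcal E}$ on $\Omega$ such that $Mod(\Delta_\mu(\mathcal E))=\min(Mod(\mu),\le_{\mathcal E})$. Let $s_{xy}(\mathcal E)$ be $1$, $0$ or $-1$ according as $x$ is strictly below, tied with, or strictly above $y$. Then:*

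*(a) the minimal elements of $\le_{\{B\}}$ are the elements of $[B]$;*

*(b) if $s_{xy}(\mathcal F)\in\{0,s_{xy}(\mathcal E)\}$, then $s_{xy}(\mathcal E\sqcup\mathcal F)=s_{xy}(\mathcal E)$.*

**Proof.** Fix $\mathcal E$. For nonempty $S\subseteq\Omega$, let $C(S)$ be the set of models of the result under a constraint with model set $S$. It is a well-defined nonempty subset of $S$. By (P7) and (P8), $C(T)=C(S)\cap T$ whenever $T\subseteq S$ meets $C(S)$.

Put $L_1=C(\Omega)$, $L_2=C(\Omega\setminus L_1)$, and so on. Then $C(T)$ is the intersection of $T$ with the first layer that it meets, so the layers define the required preorder. Part (a) follows from (P3). Part (b) follows from (P5) and (P6) with $\mu=x\vee y$. ∎

A cost function is *symmetric* if $f(\gamma B,\gamma x)=f(B,x)$ for all $\gamma\in\Gamma$.

**Theorem 2** *A merging operator satisfies (P1)-(P8) and (Sym) if and only if it is $\Delta^f$ for a symmetric cost function $f$ over some ordered group.*

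**Proof.** Every operator $\Delta^f$ satisfies (P1), (P2), (P4), (P7) and (P8), since it minimizes a function that depends only on the equivalence class of the profile. It satisfies (P3), since the interpretations of total cost zero are the models of $\bigwedge\mathcal E$. If two functions have a common minimizer on a set, the minimizers of their sum are exactly their common minimizers. This gives (P5) and (P6). Symmetry of $f$ gives (Sym).

For the converse, let $\Delta$ satisfy (P1)-(P8) and (Sym).

*Step 1: subtracting bases.* Let $V$ be the free abelian group on the equivalence classes of bases. Profiles are its nonzero elements with nonnegative coefficients, and $\Gamma$ acts on $V$.

Any two interpretations are exchanged by an element of $\Gamma$. Hence a $\Gamma$-invariant profile ties all interpretations. Given $v\in V$, choose an invariant profile $Z$ such that $v+Z$ is a profile. This is possible because orbits are finite. Define $\le_v$ to be $\le_{v+Z}$. By Lemma 1(b), two choices $Z$ and $Z'$ both give $\le_{v+Z+Z'}$, and the definition agrees with the original one on profiles.

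Property (b) now holds on all of $V$, and $s_{xy}(0)=0$. It follows that $s_{xy}(-v)=-s_{xy}(v)$. Thus
$$N_{xy}=\{v\in V\mid s_{xy}(v)=0\}$$
is a subgroup, and $V/N_{xy}$ is an ordered group whose sign function is $s_{xy}$. By (Sym), we also have $s_{\gamma x,\gamma y}(\gamma v)=s_{xy}(v)$. We claim that
$$
\begin{aligned}
v-\gamma v&\in N_{xy}&&\text{if $\gamma$ fixes $x$ and $y$,}\\
v+\gamma v&\in N_{xy}&&\text{if $\gamma$ exchanges $x$ and $y$.}
\end{aligned}\tag{1}
$$
Let $T=\gamma$ in the first case and $T=-\gamma$ in the second. Then $T$ preserves $s_{xy}$, and $T^r$ is the identity for some $r\ge1$. The elements $T^i(v-Tv)$, for $0\le i<r$, all have the same sign, and their sum is zero. Their sign is therefore zero, which proves (1).

*Step 2: adjacent interpretations.* Fix $o$ and $e$ at distance one, and put $G=V/N_{oe}$. For $x$ and $y$ at distance one, choose $\gamma$ with $\gamma x=o$ and $\gamma y=e$. Let $h_{xy}(v)$ be the class of $\gamma v$ in $G$.

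By (1), this does not depend on $\gamma$, and $h_{yx}=-h_{xy}$. The map $h_{xy}$ is additive, its sign is $s_{xy}$, and $h_{\gamma x,\gamma y}(\gamma v)=h_{xy}(v)$ for all $\gamma\in\Gamma$.

Let $x_0,x_1,x_2,x_3$ be the consecutive vertices of a square face of the cube $\Omega$, with indices modulo 4. Some $\rho\in\Gamma$ maps each $x_i$ to $x_{i+1}$. For $u=v+\rho v+\rho^2v+\rho^3v$ and every $i$,
$$h_{x_ix_{i+1}}(u)=\sum_{j=0}^{3}h_{x_jx_{j+1}}(v).$$
If the sum on the right were nonzero, $\le_u$ would have a strict cycle. So it is zero.

Now sum $h(v)$ along a walk in the cube. Exchanging two consecutive flips of different symbols does not change the sum, and two consecutive flips of the same symbol cancel. The sum therefore depends only on the endpoints. This extends $h_{xy}$ to all pairs, with
$$h_{xy}+h_{yz}=h_{xz},\qquad h_{\gamma x,\gamma y}(\gamma v)=h_{xy}(v).\tag{2}$$

*Step 3: distant interpretations.* We prove by induction on $k=d_H(x,y)$ that $s_{xy}(v)$ is the sign of $h_{xy}(v)$ for all $v\in V$. This is known for $k\le1$.

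Let $k=2$, and let $m$ be a common neighbour of $x$ and $y$. Choose $\sigma\in\Gamma$ that fixes $m$ and exchanges $x$ and $y$. Put $u=v-\sigma v$. Both $v$ and $-\sigma v$ have sign $s_{xy}(v)$, so $s_{xy}(u)=s_{xy}(v)$. By (2),
$$h_{xm}(u)=h_{xm}(v)-h_{ym}(v)=h_{xy}(v),$$
$$h_{my}(u)=h_{my}(v)-h_{mx}(v)=h_{xy}(v).$$
By the case $k=1$ and transitivity of $\le_u$, the sign of $h_{xy}(v)$ is $s_{xy}(u)$, as required.

Let $k\ge3$. By symmetry, we may assume that $x=00\cdots0$ and that $y$ begins with $111$. Let $m$ and $m'$ begin with $110$ and $101$ respectively, and be zero elsewhere. We will modify $v$ so that $x$ is tied with $m$, without changing the comparison of $x$ with $y$. We use two elements of $\Gamma$.

- The map $\tau$ exchanges the second and third symbols. It fixes $x$ and $y$, and exchanges $m$ and $m'$.
- The map $\gamma$ sends $(a_1,a_2,a_3,\dots)$ to $(1-a_3,a_2,1-a_1,\dots)$. It fixes $m$, and exchanges $x$ and $m'$.

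Put $u=v-\gamma v+\tau\gamma v$. Since $\tau$ fixes $x$ and $y$, (1) gives $s_{xy}(u)=s_{xy}(v)$, and (2) gives $h_{xy}(u)=h_{xy}(v)$. Moreover,
$$
\begin{aligned}
h_{xm}(u)&=h_{xm}(v)-h_{xm}(\gamma v)+h_{xm'}(\gamma v)\\
&=h_{xm}(v)+h_{mm'}(\gamma v)\\
&=h_{xm}(v)+h_{mx}(v)=0.
\end{aligned}
$$
By the case $k=2$, the preorder $\le_u$ ties $x$ and $m$. Hence $s_{xy}(u)=s_{my}(u)$. Since $d_H(m,y)=k-2$, this is the sign of $h_{my}(u)=h_{xy}(u)=h_{xy}(v)$. The induction is complete.

*Step 4: the cost function.* Define $f(B,y)=h_{xy}(B)$ for any $x\in[B]$. By Lemma 1(a), Step 3 and (2), this is independent of $x$ and is a symmetric cost function. By (2), $h_{xy}(\mathcal E)=f(\mathcal E,y)-f(\mathcal E,x)$ for all $x$ and $y$. So $\Delta=\Delta^f$. ∎

### 4.2 Fairness

For two bases, we write
$$\kappa(B_1,B_2)=\min_{y\in[B_2]}\kappa_{B_1}(y),\qquad f(B_1,B_2)=\min_{y\in[B_2]}f(B_1,y).$$
The next lemma does not use symmetry.

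**Lemma 2** *An operator $\Delta^f$ satisfies (P9) if and only if, for all bases $B_1$ and $B_2$,*
$$\kappa(B_1,B_2)=\kappa(B_2,B_1)\ \Longrightarrow\ f(B_1,B_2)=f(B_2,B_1).\tag{F}$$

**Proof.** If $[B_1]$ meets $[B_2]$, all four quantities are zero, and the conclusion of (P9) follows from (P3). So assume that the two sets are disjoint. For the profile $\{B_1,B_2\}$, the least total cost on $[B_2]$ is $f(B_1,B_2)$, and the least total cost on $[B_1]$ is $f(B_2,B_1)$.

Assume (F) and the premises of (P9). Put $c=\kappa(B_1,B_2)$. The formulas of $B_1$ of weight at least $c$ are jointly inconsistent with $B_2^*$. Hence there is a conflict $(C_1,C_2)$ in which all weights of $C_1$ are at least $c$. By equal priority, so are all weights of $C_2$.

Every element of $[B_1]$ satisfies $\mu$ and $C_1^*$, so it violates a formula of $C_2$. Thus $\kappa(B_2,B_1)\ge c$. Exchanging the two bases gives equality. By (F), the least total costs on $[B_1]$ and $[B_2]$ are equal, and the result meets both sets or neither.

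Conversely, assume (P9), and let $\kappa(B_1,B_2)=\kappa(B_2,B_1)=c$. Choose $\mu$ with model set $[B_1]\cup[B_2]$. Replace each $B_i$ by an equivalent base that has one formula of weight $a$ for each nonzero value $a$ of $B_i$. Let the countermodels of this formula be $\{x\mid\kappa_{B_i}(x)=a\}$ if $a\ne c$, and $\{x\mid\kappa_{B_i}(x)\ge c\}$ if $a=c$.

Some element of $[B_2]$ has value $c$ in $B_1$. The only formula that it violates is the one of weight $c$ in $B_1$, so every conflict contains that formula. Likewise, every conflict contains the formula of weight $c$ in $B_2$. These two formulas are jointly inconsistent with $\mu$, so they form the only conflict.

Hence (P9) applies. The result is a nonempty subset of $[B_1]\cup[B_2]$, so it meets both sets. Their least total costs are therefore equal. ∎

**Proof of Theorem 1.** Let $(g,D)$ be admissible and $f=f_{g,D}$. This is a symmetric cost function, so it remains to check (F). Suppose that $\kappa(B_1,B_2)=\kappa(B_2,B_1)=c>0$. Let $\delta$ be the minimum of $D(d_H(x,y))$ over $x\in[B_1]$ and $y\in[B_2]$. Then
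$$f(B_1,B_2)=\min\Big\{\delta,\ \min_{y\in[B_2]}g(\kappa_{B_1}(y))\Big\}.$$
If $[B_2]$ is a singleton, this equals $\min\{\delta,g(c)\}$. Otherwise some pair $x,y$ is not antipodal, so $\delta\le M$. We can then replace $g$ by the nondecreasing function $\min\{g,M\}$, and again obtain $\min\{\delta,g(c)\}$. The same holds for $f(B_2,B_1)$, which proves (F).

Conversely, let $\Delta$ satisfy the postulates. By Theorem 2 and Lemma 2, $\Delta=\Delta^f$ for a symmetric $f$ that satisfies (F). Let $U_{y,c}$ be a base with value $0$ at $y$ and $c$ elsewhere. By symmetry,
$$w(k,c)=f(U_{y,c},x),\qquad\text{where }d_H(x,y)=k\ge1,$$
is well defined. For $y\notin[B]$, apply (F) to $B$ and $U_{y,\kappa_B(y)}$. This gives
$$f(B,y)=\min_{x\in[B]}w(d_H(x,y),\kappa_B(y)).\tag{3}$$

Next let $c\le c'$ be weights, and let $j,k\in\{1,\dots,n\}$, not both equal to $n$. Choose $y$ and distinct $x_1,x_2$ at distances $j$ and $k$ from it. Let $B$ have value $0$ at $x_1$ and $x_2$, and $c$ elsewhere. Let $B'$ have value $0$ at $y$, $c'$ at $x_2$, and $c$ elsewhere. Then $\kappa(B,B')=\kappa(B',B)=c$. By (F) and (3),
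$$\min\{w(j,c),w(k,c)\}=\min\{w(j,c),w(k,c')\}.\tag{4}$$

Define $g(c)=\max_k w(k,c)$. Equation (4) has two consequences.

(i) For $k<n$, the function $w(k,\cdot)$ is nondecreasing. To see this, take $j=k$.

(ii) If $w(k,c)<g(c)$, then $w(k,c')=w(k,c)$ for all $c'\ge c$. To see this, take $j$ with $w(j,c)=g(c)$.

If $w(k,c_0)<g(c_0)$ for some $c_0$, put $D(k)=w(k,c_0)$. By (ii), this does not depend on the choice of $c_0$. If there is no such $c_0$, put $D(k)=\infty$. We claim that
$$w(k,c)=\min\{g(c),D(k)\}.\tag{5}$$

This is immediate if $w(k,c)<g(c)$. Suppose that $w(k,c)=g(c)$ and that (5) fails. Then there is $c_0$ with $w(k,c_0)<g(c_0)$ and $w(k,c_0)<g(c)$. By (ii), we have $c_0>c$. For every $j\ne k$, equation (4) gives
$$w(j,c)\le w(k,c_0)<g(c).$$
By (ii) again, $w(j,c_0)=w(j,c)\le w(k,c_0)$. Hence $w(k,c_0)=g(c_0)$, a contradiction.

By (3) and (5), $f=f_{g,D}$. Finally, $\min\{g(c),M\}=\max_{k<n}w(k,c)$ is nondecreasing by (i), so the pair is admissible. ∎

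We now return to the second convention of Section 3.2. The exact degree to which a base entails $\mu$ is its least value outside $Mod(\mu)$, or $1$ if $\mu$ is a tautology. Let (P9$^=$) be (P9) restricted to bases that entail $\mu$ to the same exact degree.

**Proposition 1** *If $\Delta$ satisfies (P1)-(P8), (P9$^=$) and (Sym), then $\Delta=\Delta^f$ for a cost function $f$ with the following property. For some admissible $(g,D)$, we have $f(B,y)=f_{g,D}(B,y)$, except possibly when the antipode of $y$ is the only model of $B^*$.*

**Proof.** Take $f$ from Theorem 2. The proof of Lemma 2 still gives (F) for bases with the same least value outside $[B_1]\cup[B_2]$.

Let $[B]=\{x\}$ and $y\neq x$. Put $k=d_H(x,y)$ and $c=\kappa_B(y)$, and let $a$ be the least value of $B$ outside $\{x,y\}$. Compare $B$ with the base that has value $0$ at $y$, $c$ at $x$, and $a$ elsewhere. By (F) and symmetry, $f(B,y)$ is a function $w(k,c,a)$ of these three parameters. Put $w(k,c)=w(k,c,c)$.

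Take $z\notin\{x,y\}$ at distance $j$ from $y$. Put $\mu=x\vee y\vee z$ and $b=\max\{a,c\}$, and consider
$$B_1=\{(\neg y,c),(\neg z,a),(\mu,b)\},\qquad B_2=\{(\neg x\wedge\neg z,c),(\mu,b)\}.$$
Both bases entail $\mu$ to the exact degree $b$, and their first formulas form the only conflict. The total costs of $x$ and $y$ are $w(k,c)$ and $w(k,c,a)$, and that of $z$ exceeds $w(j,c)$. By (P9$^=$), either $w(k,c,a)=w(k,c)$, or both exceed $w(j,c)$.

For $k<n$, taking $j=k$ gives $w(k,c,a)=w(k,c)$. For $k=n$, we obtain
$$\min\{w(n,c,a),w(j,c)\}=\min\{w(n,c),w(j,c)\}\qquad(j<n).\tag{6}$$

Now let $B$ be any base and $y\notin[B]$. Compare $B$ with the base that has value $0$ at $y$, has value $\kappa_B(y)$ on $[B]$, and agrees with $B$ elsewhere. Together with (6), this proves (3) whenever some element of $[B]$ is not the antipode of $y$.

The two bases used for (4) both have value $c$ outside their models. They therefore give (4) with $w(k,c',c)$ in place of $w(k,c')$. For $k<n$ this is (4) itself, so (i) holds. For $k=n$ we have $w(j,c)\le w(j,c')$ by (i), so (6) at $c'$ gives (4) again. The rest of the proof of Theorem 1 applies unchanged. ∎

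### 4.3 Iterated merging

It is noted in [17] that an operator which drops the weights may have to store the original bases for later merging. The representation shows exactly what has to be stored.

**Proposition 2** *Let $f$ be a symmetric cost function. Then $\Delta^f_\mu(\mathcal E\sqcup\mathcal H)\equiv\Delta^f_\mu(\mathcal F\sqcup\mathcal H)$ for all $\mu$ and $\mathcal H$ if and only if $f(\mathcal E,\cdot)-f(\mathcal F,\cdot)$ is constant.*

**Proof.** A constant difference does not change minimizers. Conversely, let $\mathcal H$ be the union of the profiles $\gamma\mathcal F$ over all $\gamma\in\Gamma$ other than the identity. Then $f(\mathcal F\sqcup\mathcal H,\cdot)$ is constant. Taking $\mu=\top$ shows that $f(\mathcal E\sqcup\mathcal H,\cdot)$ is constant too. ∎

## 5 Consequences for Propositional Merging

In this section $\Lambda=\{1\}$, and we write $K$ for a base. The premise of (F) then always holds.

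### 5.1 Symmetric operators

**Theorem 3** *A propositional merging operator satisfies (IC0)-(IC8) and (Sym) if and only if it selects the models $y$ of $\mu$ that minimize*
$$\sum_{K\in\mathcal E}\ \min_{x\in[K]}D(d_H(x,y)),$$
*for some $D:\{0,\dots,n\}\to\mathbb R^n$ with $D(0)=0$ and $D(k)>0$ for $k\ge1$. All comparisons are lexicographic.*

**Proof.** For necessity, use (3). The elements $w(1,1),\dots,w(n,1)$ generate a group that embeds in $\mathbb R^n$. For sufficiency, apply Theorem 1 with $g(1)=\max D$. ∎

This reduces the characterization of a particular operator to a question about $D$. As an application, consider the following postulate, in the spirit of Parikh's language splitting [15].

**(Split)** Let $PS$ be the disjoint union of $X$ and $Y$. If $\mu'$ and all $K_i'$ are over $X$, and $\mu''$ and all $K_i''$ are over $Y$, then
$$\Delta_{\mu'\wedge\mu''}(\{K_i'\wedge K_i''\}_i)\equiv\Delta_{\mu'}(\{K_i'\}_i)\wedge\Delta_{\mu''}(\{K_i''\}_i).$$

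**Proposition 3** *$\Delta^{d_H,\Sigma}$ is the only IC merging operator that satisfies (Sym) and (Split).*

**Proof.** The Hamming distance to $K_i'\wedge K_i''$ is the sum of the distances to $K_i'$ and $K_i''$, which depend on disjoint sets of symbols. So $\Delta^{d_H,\Sigma}$ satisfies (Split).

Conversely, take $D$ from Theorem 3 and let $1\le k<n$. Merge the two bases whose only models are $0^n$ and $1^{k+1}0^{n-k-1}$. Let $X$ consist of the first symbol, let $\mu'=\top$, and let $\mu''$ make all symbols of $Y$ false.

By (Sym), the two conjuncts on the right of (Split) are $\top$ and $\mu''$. Thus $0^n$ and $10^{n-1}$ are tied, which means that $D(k+1)=D(1)+D(k)$. Hence $D(k)=kD(1)$ for all $k$. ∎

### 5.2 Majority operators

We now drop symmetry and assume instead the majority postulate of [11]. Here $\mathcal F^k$ is the union of $k$ copies of $\mathcal F$.

**(Maj)** For all $\mathcal E$, $\mathcal F$ and $\mu$, there is $k\ge1$ such that $\Delta_\mu(\mathcal E\sqcup\mathcal F^k)\vdash\Delta_\mu(\mathcal F)$.

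A *pseudo-distance* is a function $d:\Omega^2\to\mathbb R_{\ge0}$ with $d(x,y)=d(y,x)$ that is zero exactly when $x=y$. The operator $\Delta^{d,\Sigma}$ is given by the cost $d(y,K)=\min_{x\in[K]}d(y,x)$.

**Theorem 4** *A propositional merging operator satisfies (IC0)-(IC8) and (Maj) if and only if it is $\Delta^{d,\Sigma}$ for some pseudo-distance $d$.*

**Proof.** Sufficiency is known [11]. It also follows from Lemma 2 and the Archimedean property of $\mathbb R$.

For necessity, note that there are finitely many bases up to equivalence. We regard profiles as nonzero, nonnegative integer vectors in a finite-dimensional real space. Let $P_z$ be the base $\neg z$. For $x\ne y$, Lemma 1(a) gives
$$s_{xy}(P_y)=1,\qquad s_{xy}(P_x)=-1,\qquad s_{xy}(P_z)=0\quad(z\ne x,y).$$

*Step 1: a linear form for each pair.* Fix $x\ne y$ and write $s=s_{xy}$. By (Maj), if $s(\mathcal F)\ne0$, then for every $\mathcal E$ there is $k$ with $s(\mathcal E+k\mathcal F)=s(\mathcal F)$.

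The convex hull of
$$\{\mathcal E\mid s(\mathcal E)=1\}\cup\{-\mathcal F\mid s(\mathcal F)\le0\}$$
does not contain zero. Otherwise some rational convex combination would vanish. After clearing denominators, a sum of profiles of sign $1$ would equal a sum of profiles of sign at most $0$, contrary to Lemma 1(b). By the separation theorem, there is a nonzero linear form $h$ such that $h\ge0$ where $s=1$, and $h\le0$ where $s\le0$.

The form $h$ takes both signs on profiles. Indeed, take a base $K$ with $h(K)\ne0$. If $h(K)>0$, then $s(K+kP_x)=-1$ for some $k$, so $h(P_x)<0$. If $h(K)<0$, we similarly get $h(P_y)>0$.

If $s(\mathcal E)=0$, then $h(P_y+k\mathcal E)\ge0$ for all $k$, while $h(\mathcal E)\le0$. So $h(\mathcal E)=0$. If $s(\mathcal E)\ne0$, choose a profile $\mathcal F$ on which $h$ has the opposite sign, and $k$ with $s(\mathcal F+k\mathcal E)=s(\mathcal E)$. This forces $h(\mathcal E)$ to have sign $s(\mathcal E)$.

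We thus have linear forms $h_{xy}$ whose signs on profiles are $s_{xy}$. We may choose them so that $h_{yx}=-h_{xy}$.

*Step 2: a common scale.* Let $x,y,z$ be distinct. No nonnegative real vector makes $h_{xy}$, $h_{yz}$ and $h_{zx}$ all positive or all negative. Otherwise a multiple of a nearby rational vector would be a profile with a strict cycle.

Put $r_{xy}=-h_{xy}(P_x)/h_{xy}(P_y)>0$. On $t_xP_x+t_yP_y+t_zP_z$, the form $h_{xy}$ has the sign of $t_y-r_{xy}t_x$. Write $r_{xy}r_{yz}r_{zx}=\theta^{-3}$, and take
$$t_x=1,\qquad t_y=\theta r_{xy},\qquad t_z=\theta r_{yz}t_y.$$
All three forms then have the sign of $\theta-1$, so $\theta=1$. Since also $r_{yx}=1/r_{xy}$, there are positive numbers $\lambda_x$ with $r_{xy}=\lambda_x/\lambda_y$. Rescale each form so that $h_{xy}(P_y)=\lambda_y$ and $h_{xy}(P_x)=-\lambda_x$.

For a base $K$, put $c=h_{xy}(K)+h_{yz}(K)+h_{zx}(K)$. Adding $\sum_{u\in\{x,y,z\}}(t_u/\lambda_u)P_u$ to $K$ changes the three terms by $t_y-t_x$, $t_z-t_y$ and $t_x-t_z$. Every triple with sum zero arises in this way from nonnegative $t_u$. We can therefore make all three terms equal to $c/3$, and so $c=0$.

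Hence $h_{xy}+h_{yz}=h_{xz}$, with $h_{xx}=0$. As in Step 4 of Theorem 2, $\Delta=\Delta^f$ for a real cost function $f$.

*Step 3: the distance.* Put $d(x,y)=f(\{x\},y)$. Condition (F) for $\{x\}$ and $\{y\}$ shows that $d$ is a pseudo-distance. For $K$ and $\{y\}$, it gives $f(K,y)=\min_{x\in[K]}d(y,x)$. ∎

### 5.3 An operator that is not distance-based

We use a broad notion. An operator is *distance-based* if there is a function $d$ from $\Omega^2$ to a totally ordered set, with $d(x,y)=d(y,x)$, such that:

- for a single base $K$, interpretations are ordered by $d(\cdot,K)$;
- for any profile, the comparison of two interpretations depends only on their lists of distances to the bases.

This covers sums, GMax and GMin for any pseudo-distance. By Step 3 above, it also covers every IC merging operator of the form $\Delta^f$.

**Theorem 5** *For every $n\ge2$, there is an IC merging operator that is not distance-based.*

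**Proof.** Choose distinct interpretations $x,y,u,v$ and a pseudo-distance with
$$d(x,u)=\alpha,\quad d(y,u)=\alpha+\varepsilon,\quad d(y,v)=\beta,\quad d(x,v)=\beta+\varepsilon,$$
where $\alpha+\varepsilon<\beta$. Choose $\alpha$, $\beta$, $\varepsilon$ and the distances of all remaining unordered pairs of distinct interpretations to be positive and linearly independent over $\mathbb Q$. Let $L=u\vee v$. Then $d(x,L)=\alpha$ and $d(y,L)=\alpha+\varepsilon$.

Call a profile *special* if it contains $L$, up to equivalence, and gives $x$ and $y$ the same total distance. In a special profile, the total of $y$ involves $\varepsilon$, and hence so does that of $x$. The profile therefore contains a base $K$ with $d(x,K)=\beta+\varepsilon$, and $v\in[K]$. Thus the common total involves both $\alpha$ and $\beta$. No third interpretation has a total involving both, so $\{x,y\}$ is an entire tie class.

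Order interpretations by total distance, except that in special profiles $x$ is placed strictly below $y$. These are total preorders. Let $\Delta$ select their minimal elements in $Mod(\mu)$. It satisfies (P1), (P2), (P4), (P7) and (P8). It satisfies (P3), because only ties at a positive total are broken.

The comparison of $x$ with $y$ is given by the lexicographic sign of
$$\Big(\sum_{K\in\mathcal E}\big(d(y,K)-d(x,K)\big),\ \text{multiplicity of $L$ in }\mathcal E\Big),$$
which is additive in $\mathcal E$. All other comparisons are unchanged. Hence two weak preferences combine to a weak preference, which is strict if either of them is strict. This gives (P5) and (P6).

A special profile with two bases has the common model $v$, so (IC4) for it follows from (P3). On all other profiles with two bases, $\Delta$ agrees with $\Delta^{d,\Sigma}$. Thus $\Delta$ is an IC merging operator.

Suppose that it is distance-based, with a function $d'$. Each of the single bases $x$ and $y$ strictly prefers $u$ to $v$. Hence $d'(x,L)=d'(x,u)$ and $d'(y,L)=d'(y,u)$. The profiles $\{u,v\}$ and $\{L,v\}$ must then compare $x$ and $y$ in the same way. But the first ties them, while the second is special and strictly prefers $x$. ∎

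Applying this operator to the classical bases $B^*$ gives, for any scale $\Lambda$, an operator that satisfies (P1)-(P9) and has no cost function. So (Sym) cannot be omitted in deriving the representations of Theorems 1 and 2.

## 6 Related Work

The closest work is [17], from which (P1)-(P9) and $\Delta^{Lex}$ are taken. Its notion of equal priority goes back to Benferhat and Kaci [2]. The ordinal representation in Lemma 1 and the sufficiency part of Theorem 4 are due to Konieczny and Pino Pérez [11]. Benferhat et al. [1] encode distance-based merging in possibilistic logic. Nondecreasing real functions of the Hamming distance appear as counting distances in [3]. In these works the numerical form of an operator is part of its definition, whereas we derive it from the postulates.

Some individual operators have been characterized before. Konieczny, Marquis and Schwind [10] characterize a distance-based operator by an independence condition, and Everaere et al. [6] characterize the drastic operator by cancellation. Haret et al. [9] give characterization results in their study of satisfaction-based operators. Invariance under changes of language is studied by Marquis and Schwind [12]. To our knowledge, neither the symmetric IC operators nor the IC majority operators had been described explicitly.

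Postulates (P5) and (P6) correspond to the reinforcement axiom in the characterizations of scoring rules by Smith [19], Young [20] and Myerson [14]. We borrow two ideas from this literature: averaging over a cyclic symmetry, and replacing real scores by an ordered group of profiles. The latter is due to Pivato [16], who removed continuity from Myerson's theorem. His scoring theorem uses neutrality under all permutations of the alternatives, which $\Delta^{d_H,\Sigma}$ already violates. Under (Sym), pairs at different Hamming distances cannot be mapped to one another. Step 3 of Theorem 2 is what puts them on a common scale. Skowron, Faliszewski and Slinko [18] overcome a similar difficulty for committees by induction, but they assume continuity.

The first two steps of Theorem 4 follow the method of Gilboa and Schmeidler [8], who construct a linear form for each pair and then align these forms. They assume a diversity axiom. Here its role is played by the bases $\neg z$, whose behaviour is fixed by (P3).

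## 7 Conclusion and Discussion

We have determined all symmetric operators on consistent possibilistic bases that satisfy (P1)-(P9) as stated in Section 3.2. Each minimizes a lexicographically ordered sum of costs, and each cost is the smaller of a price for a weight and a price for a Hamming distance. The operator $\Delta^{Lex}$ uses only the first price, and the usual Hamming operators use only the second. In propositional logic, either symmetry or majority forces an IC merging operator to be distance-based, although the IC postulates alone do not.

Two questions remain. One is to describe the operators that satisfy neither symmetry nor majority, for which Theorem 5 shows that distances do not suffice. The other is whether invariance under negating symbols alone forces an IC merging operator to be additive. A positive answer would extend the additive representation to operators that treat some symbols as more important than others.
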